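# Conservative Neural Force Fields: Polynomial-Size Approximation with a Sharp Product Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative force field can be learned as the gradient of a scalar network, or by a direct model that predicts energies and forces separately. We determine how much accuracy the gradient constraint can cost when the data distribution need not be related to the potential. Suppose that a direct model has energy error at most $\Lambda$ and root mean square force error $\varepsilon_F$, and that the score of the data distribution is known up to error $\varepsilon_S$. We construct, in polynomial time and without further data, a scalar ReLU network whose gradient has error $O(\varepsilon_F+\Lambda\varepsilon_S)$, up to any inverse-polynomial tolerance. The constants do not depend on the dimension, and no mixing assumption is needed. The network averages saturated work integrals along random walks, and its analysis rests on a dissipation inequality. We also prove, unconditionally, that the product term is necessary. On a family of smooth problems solved by one small direct model, beating it requires exponentially many samples and exponentially many weights.

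## 1 Introduction

Energy-based parameterizations have become a standard way to build physics into learned dynamics. Interatomic potentials [1], Hamiltonian neural networks [2] and port-Hamiltonian models [3] all obtain a vector field by differentiating a scalar function, so that an energy balance holds by construction. Since the true field has the same form, the constraint appears harmless. However, a model is only required to be accurate on the data, whereas its gradient structure must hold around every loop in the state space.

### 1.1 Learning Forces Away from Equilibrium

Training configurations come from relaxations, random perturbations, biased simulations and controlled trajectories, and are often filtered afterwards. Their distribution $\mu$ is usually unknown, and it need not be the Boltzmann law of the potential $V$. This leads to the following question.

*If an unconstrained network predicts $\nabla V$ accurately under $\mu$, can a conservative model do as well with polynomially related size and data? If not, what determines the loss?*

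### 1.2 Conservative and Direct Models

The question has mostly been debated through experiments. Architectures such as GemNet [4] can predict forces with a separate output head. Bigi *et al.* [5] documented the failures that such forces cause in simulation. Fu *et al.* [6] train a direct model first and then fine-tune it into a conservative one.

Salimans and Ho [7] raised the same question for generative models, where $V=-\log\mu$. Chao *et al.* [8] argued that the constraint may limit modeling ability, and Thornton *et al.* [9] narrowed the observed gap by distilling a score network into an energy network. Universal approximation of derivatives [10] does not decide the matter, because it does not compare the sizes of the two models.

### 1.3 Related Work on Recovering Potentials

The closest earlier approach is orthogonal projection onto gradients in $L^2(\mu)$, studied by Horvat and Pfister [11] and used in [9]. Projection cannot increase the error, much as averaging over a symmetry group cannot [12]. However, it requires knowledge of $\mu$, and it gives no bound on the size of the resulting network.

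Chewi *et al.* [13] recover values of a log-density from scores at all noise levels. Their reduction concerns values of $\log\mu$, while we need gradients of an unrelated potential. Emerson [14] showed that succinct compatible conditionals can have a joint law with no succinct exact representation, unless the polynomial hierarchy collapses. That obstruction concerns exact recovery. Daniely and Shalev-Shwartz [15] showed that restricting the output of a multiclass learner can increase its sample complexity. We exhibit this phenomenon for the linear space of all gradient fields.

### 1.4 Present Work

We start from an energy head $U$, a force head $f$, and an estimate $b$ of the score $\nabla\log\mu$. The last can be fitted to unlabeled configurations [16]. To assign an energy to a point, we run a random walk with drift $b$ from that point and integrate $f$ back along the path. After every step, the running integral is clipped to a band around $U$. The potential $H$ is the mean of the result.

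Solving Poisson equations by random walks is classical [17], and the clipped integral is a discrete two-sided Skorokhod map [18]. The new ingredient is a dissipation inequality, in the sense of Willems [19], whose storage function is the variance of the integrator. It holds at every state, so the walk need not mix or remain close to $\mu$.

### 1.5 Contributions

We establish three results.

First, a polynomial-size network $H$ satisfies
$$\|\nabla H-\nabla V\|_\mu^2\le(1+24\eta)\,\varepsilon_F^2+4\eta^{-3}\Lambda^2\varepsilon_S^2+\delta$$
for prescribed $\eta\in(0,1/12]$ and $\delta>0$ (Theorem 6). The energy and score errors enter only through their product, as in doubly robust estimation [20].

Second, this product cannot be improved beyond a constant factor without exponentially many samples and weights (Theorem 5 and Remark 7). A true conservation law can therefore make learning exponentially harder.

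Third, we identify when the constraint is cheap. Conservative learning reduces to direct learning and unlabeled score estimation (Corollary 8). For Boltzmann data, the loss is a constant factor whenever the energy error is at most of the order of the temperature (Corollary 9). The conversion also applies to port-Hamiltonian drifts (Corollary 10).

### 1.6 Organization of the Paper

Section 2 fixes the setting and proves two approximation lemmas. Section 3 defines the saturated work potential and bounds its error on a finite state space. Section 4 gives the separation, and Section 5 proves the approximation theorem. Sections 6 and 7 contain the discussion and conclusion.

## 2 Theoretical Background

### 2.1 Potentials, Data and Networks

Let $Q=[0,1]^d$. For a probability density $\mu$ on $Q$, write $\|f\|_\mu^2=\int_Q|f|^2\mu$, with $|\cdot|$ the Euclidean norm. We drop the physical sign and call $\nabla V$ the force. The letters $C$ and $c$ denote positive absolute constants.

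**Definition 1 (Regular pair).** A pair $(V,\mu)$ is *$L$-regular* if $V$ and $\log\mu$ belong to $C^2(Q)$, $|V|\le L$, and all their first and second partial derivatives are bounded by $L$ in absolute value.

Unless stated otherwise, a *network* is a feedforward ReLU network with rational weights, and its *size* is its description length. A network of size $S$ is $2^{O(S)}$-Lipschitz and can be evaluated at rational points in polynomial time. Gradients are understood almost everywhere. For networks $f,b\colon Q\to\mathbb R^d$, set
$$\varepsilon_F=\|f-\nabla V\|_\mu,\qquad \varepsilon_S=\|b-\nabla\log\mu\|_\mu .$$

### 2.2 Reversibility on a Finite State Space

Let $P$ be a Markov kernel on a finite set $\mathcal Z$, and let $\pi$ be a probability distribution on $\mathcal Z$. We do not assume that $\pi$ is stationary. Split the probability flow into symmetric and skew-symmetric parts:
$$\pi(x)P(x,y)=\kappa(x,y)\bigl(1+r(x,y)\bigr),\qquad \kappa(x,y)=\tfrac12\bigl[\pi(x)P(x,y)+\pi(y)P(y,x)\bigr],\tag{1}$$
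with $r=0$ where $\kappa=0$. Then $r(y,x)=-r(x,y)$ and $|r|\le1$. Detailed balance is the case $r=0$.

For functions of pairs, let $\langle u,v\rangle=\sum_{x,y}\kappa uv$ and $\|u\|_\kappa^2=\langle u,u\rangle$. For $\varphi\colon\mathcal Z\to\mathbb R$, write
$$D\varphi(x,y)=\varphi(y)-\varphi(x),\qquad \bar\varphi(x,y)=\tfrac12\bigl(\varphi(x)+\varphi(y)\bigr).$$
Exchanging $x$ and $y$ shows that every skew-symmetric $u$ satisfies
$$\sum_{x,y}\pi(x)P(x,y)\varphi(x)u(x,y)=-\tfrac12\langle D\varphi,u\rangle+\langle r\bar\varphi,u\rangle,\qquad \sum_{x,y}\pi(x)P(x,y)u(x,y)^2=\|u\|_\kappa^2.\tag{2}$$

### 2.3 The Interpolation Lemma

For $\varphi\colon\{0,\dots,m\}^d\to\mathbb R$ and $x\in[0,m]^d$, define
$$I\varphi(x)=\int_0^1\varphi(\lfloor x+u\mathbf 1\rfloor)\,du.$$
On each unit cube this is the Lovász extension [21]. It is the continuous piecewise affine interpolant of $\varphi$ on the Kuhn triangulation, whose simplices are given by the orderings of the fractional parts of $x$. Each simplex has exactly one edge of the form $(z,z+e_i)$, and on that simplex $\partial_iI\varphi=\varphi(z+e_i)-\varphi(z)$.

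Fearnley *et al.* [22] approximate circuit-computable functions uniformly by piecewise linear circuits. To control gradients, we need an exact representation. Circuit outputs are fixed-point numbers, hence fixed linear combinations of their bits.

**Lemma 2.** *If a Boolean circuit of size $S$ computes $\varphi$, then a network equal to $I\varphi$ on $[0,m]^d$ can be constructed in time $\operatorname{poly}(S,d,m)$.*

**Proof.** For $1\le i\le d$ and $1\le j\le m$, let $\tau_{ij}$ be $j-x_i$ clipped to $[0,1]$. For $0<u<1$, we have $\lfloor x_i+u\rfloor\ge j$ exactly when $u\ge\tau_{ij}$. Use min and max gates to sort these thresholds as
$$0=t_0\le t_1\le\dots\le t_{dm}\le t_{dm+1}=1.$$

Fix $k$ and put $\ell=t_{k+1}-t_k$. On $(t_k,t_{k+1})$, the bits $\beta_{ij}=\mathbf 1\{u\ge\tau_{ij}\}$ are constant and encode $\lfloor x+u\mathbf 1\rfloor$ in unary. Moreover,
$$\ell\beta_{ij}=\max(t_{k+1},\tau_{ij})-\max(t_k,\tau_{ij}).$$
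Adapt the circuit to unary input and run it on these scaled bits, with AND replaced by min, OR by max, and NOT by $v\mapsto\ell-v$. Every wire carries $\ell$ times its Boolean value, and carries zero if $\ell=0$.

A linear combination of the output wires therefore equals the integral over $(t_k,t_{k+1})$. Summing over $k$ gives $I\varphi$. Min and max are ReLU operations. ∎

The next lemma is Adleman's device of fixing random bits [23].

**Lemma 3.** *Suppose that a circuit maps $z\in\mathcal Z$ and random bits to a number in $[-B,B]$ with mean $\varphi(z)$. Average $k\ge2B^2\epsilon^{-2}\log(2|\mathcal Z|/p)$ copies, with the bits of each copy drawn independently and then fixed. With probability at least $1-p$, the result is within $\epsilon$ of $\varphi$ on all of $\mathcal Z$.*

**Proof.** Apply Hoeffding's inequality at each $z$ and take a union bound. ∎

## 3 Saturated Work Potentials

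We now define the model on a finite set $\mathcal Z$. Its inputs are a Markov kernel $P$, energy estimates $U\colon\mathcal Z\to\mathbb R$, and skew-symmetric estimates $a(x,y)$ of the increments $V(y)-V(x)$. Its parameters are a half-width $M>0$ and a stopping probability $\lambda\in(0,1/2]$.

Run the chain from $X_0=x$ up to an independent time $T$ with $\mathbb P(T=k)=\lambda(1-\lambda)^k$, $k\ge0$. Set $A_T=U(X_T)$ and, for $k=T-1,\dots,0$,
$$A_k=\operatorname{clip}_{[U(X_k)-M,\;U(X_k)+M]}\bigl(A_{k+1}-a(X_k,X_{k+1})\bigr).\tag{3}$$
The *saturated work potential* is $H(x)=\mathbb E_xA_0$. By construction, $|H-U|\le M$.

**Proposition 4 (Dissipation bound).** *Let $\Lambda>0$, $0<\eta\le1/12$ and $M=\Lambda/\eta$. For every probability distribution $\pi$ and every $V$ with $|V-U|\le\Lambda$,*
$$\|DH-DV\|_\kappa^2\le(1+24\eta)\|a-DV\|_\kappa^2+14\eta^{-3}\Lambda^2\|r\|_\kappa^2+8\lambda\Lambda^2 .$$

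**Proof.** Replacing $(U,V,a)$ by $(0,V-U,a-DU)$ replaces $H$ by $H-U$ and leaves the claim unchanged. We may thus assume $U=0$, so that $|V|\le\Lambda$ and $|A_0|\le M$. Put
$$w=H-V,\qquad g=DH-a,\qquad s(x)=\operatorname{Var}_xA_0\in[0,M^2].$$

*Step 1: moment balances.* Fix $x$. Let $Y$ be the value before the last clipping, that is, $Y=0$ if $T=0$ and $Y=A_1-a(x,X_1)$ otherwise. Let $K=Y-A_0$ be the amount removed by that clipping.

Given $T\ge1$ and $X_1=y$, the variable $A_1$ has mean $H(y)$ and variance $s(y)$. Hence
$$\mathbb E_xK=(1-\lambda)\sum_yP(x,y)g(x,y)-\lambda H(x),\tag{4}$$
and the quantity $\Delta(x)=\mathbb E_x(Y-H(x))^2-s(x)$ equals
$$\Delta(x)=(1-\lambda)\sum_yP(x,y)\bigl[g^2+Ds\bigr](x,y)+\lambda\bigl(H(x)^2-s(x)\bigr).\tag{5}$$

*Step 2: clipping dissipates variance.* If $K\ne0$, then $A_0=M\operatorname{sgn}K$. With $v=H(x)\operatorname{sgn}K\in[-M,M]$, we get
$$K(A_0-H(x))=|K|(M-v)\ge0.$$
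Expanding $(Y-H(x))^2=(K+A_0-H(x))^2$ gives
$$\Delta(x)\ge2\,\mathbb E_x\bigl[K(A_0-H(x))\bigr]\ge0.$$

Let $\theta=(1+\eta)/2$. Since $\theta(M-v)-(\Lambda-v)=\tfrac12(1-\eta)(M+v)\ge0$, we have
$$-w(x)K\le|K|(\Lambda-v)\le\theta K(A_0-H(x)).$$
It follows that $2w(x)\mathbb E_xK+q\Delta(x)\ge0$ for every $q\ge\theta$. We choose
$$q(x)=\theta+\gamma s(x),\qquad\gamma=\frac{\eta}{2M^2},$$
so that $q\le\frac12+\eta\le1$.

Insert (4) and (5), and use
$$2wH-q(H^2-s)\ge2wH-H^2=w^2-V^2\ge-\Lambda^2.$$
After division by $1-\lambda\ge1/2$, this gives the pointwise generator inequality
$$\sum_yP(x,y)\Bigl[2w(x)g(x,y)+q(x)\bigl(g(x,y)^2+Ds(x,y)\bigr)\Bigr]\ge-2\lambda\Lambda^2.\tag{6}$$

*Step 3: averaging.* Sum (6) against $\pi$ and apply (2) to its three terms. Since $|w|\le(1+\eta)M$, the first term is at most
$$-\langle Dw,g\rangle+2(1+\eta)M\|r\|_\kappa\|g\|_\kappa.$$
The second is at most $(\frac12+\eta)\|g\|_\kappa^2$. Since $Dq=\gamma Ds$ and $0\le\bar q\le1$, the third is
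$$-\frac\gamma2\|Ds\|_\kappa^2+\langle r\bar q,Ds\rangle\le\frac{\|r\|_\kappa^2}{2\gamma}=\frac{M^2}{\eta}\|r\|_\kappa^2 .$$

Let $\epsilon=\|a-DV\|_\kappa$. Because $Dw-g=a-DV$,
$$2\langle Dw,g\rangle-\|g\|_\kappa^2=\|Dw\|_\kappa^2-\epsilon^2.$$
Combining these relations and applying Young's inequality,
$$\begin{aligned}\|Dw\|_\kappa^2-\epsilon^2&\le2\eta\|g\|_\kappa^2+4(1+\eta)M\|r\|_\kappa\|g\|_\kappa+\frac{2M^2}{\eta}\|r\|_\kappa^2+4\lambda\Lambda^2\\&\le3\eta\|g\|_\kappa^2+\frac{7M^2}{\eta}\|r\|_\kappa^2+4\lambda\Lambda^2,\end{aligned}$$
where we used $4(1+\eta)^2+2\le7$. Finally, $\|g\|_\kappa^2\le2\|Dw\|_\kappa^2+2\epsilon^2$, so
$$(1-6\eta)\|Dw\|_\kappa^2\le(1+6\eta)\epsilon^2+7\eta^{-3}\Lambda^2\|r\|_\kappa^2+4\lambda\Lambda^2.$$
The claim follows from $1-6\eta\ge1/2$ and $(1+6\eta)/(1-6\eta)\le1+24\eta$. ∎

## 4 An Exponential Separation

Before passing to networks, we show that the product of errors in Proposition 4 reflects a real obstruction. The example consists of exponentially many rectangular loops. On each loop the data omit one side, selected by a hidden bit. A single force field is correct for both values of the bit, but an accurate potential must know which side is missing.

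**Theorem 5 (Separation).** *Let $d\ge10$, $0<\alpha\le1$ and $0<\tau\le\alpha/(2d)$. There are $C\tau^{-2}$-regular pairs $(V_\sigma,\mu_\sigma)$, and networks $U=0$, $f$, $b$ of size $\operatorname{poly}(d/\tau)$ that do not depend on $\sigma$, such that:*

1. *For every $\sigma$, we have $|U-V_\sigma|\le1$, $\varepsilon_F\le Cd\sqrt\tau$ and $\varepsilon_S\le C\sqrt\alpha$.*
2. *Suppose that a learner receives at most $2^{d-5}$ independent samples $(x,V_\sigma(x),\nabla V_\sigma(x))$ with $x\sim\mu_\sigma$, and returns any Lipschitz function $H$. Then for some $\sigma$,*
$$\mathbb E\|\nabla H-\nabla V_\sigma\|_{\mu_\sigma}\ge\sqrt\alpha/12.$$
3. *For some $\sigma$, every ReLU network $H$ with at most $c\,2^{d/2}/\sqrt d$ arbitrary real weights satisfies $\|\nabla H-\nabla V_\sigma\|_{\mu_\sigma}>\sqrt\alpha/24$.*

**Proof.** *Construction.* Write $x=(t,u,y,z)$ with $z\in[0,1]^n$ and $n=d-3$. Let $I_-=[0,\frac13]$, $I_+=[\frac23,1]$ and $I_\pm=I_-\cup I_+$.

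Fix a smooth nondecreasing function $\omega\colon\mathbb R\to[-1,1]$ with $\omega=1$ on $[\frac23,\infty)$ and $\omega(1-t)=-\omega(t)$. Fix a smooth probability density $\rho_+$ supported in $I_+$, and put
$$\rho_-(t)=\rho_+(1-t),\qquad \rho_\alpha=(1-\tau)\bigl(\alpha\rho_++(1-\alpha)\rho_-\bigr)+\tau,\qquad\rho=\rho_{1/2}.$$
The reference density is
$$\nu(x)=\frac{\rho(t)+\rho(u)}2\,\rho_\alpha(y)\prod_{i=1}^n\rho(z_i).$$

Extend each $\sigma\colon\{\pm1\}^n\to\{\pm1\}$ multilinearly to $[-1,1]^n$. With $\chi=(1+\omega)/2$, define
$$\psi=\chi(y)\,\sigma\bigl(\omega(z_1),\dots,\omega(z_n)\bigr),\qquad G=1+(1-\tau)\psi\,\omega(t),$$
$$V_\sigma=\psi\,\omega(u),\qquad\mu_\sigma=G\nu,\qquad f=\chi(y)\omega(t)\omega'(u)e_u,\qquad b=\nabla\log\nu.$$

By the symmetry $t\mapsto1-t$, the function $\mu_\sigma$ is a probability density whose $(y,z)$-marginal equals that of $\nu$. We have $|\psi|\le1$, and the first two partial derivatives of $\psi$ are bounded by $C$. Since $G$ and every factor of $\nu$ are at least $\tau$, the pair is $C\tau^{-2}$-regular.

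*Proof of item 1.* Except with probability $d\tau$, the coordinates $y,z_1,\dots,z_n$ all lie in $I_\pm$, and then $\nabla\psi=0$. If $y\in I_-$, both $f$ and $\nabla V_\sigma$ vanish. If $y\in I_+$, then $\psi=\pm1$ and
$$\nabla V_\sigma-f=(\psi-\omega(t))\,\omega'(u)e_u.$$
This is nonzero only when $u\notin I_\pm$ and $\omega(t)\ne\psi$. In that case either $t\notin I_\pm$, where the conditional density of $(t,u)$ is at most $2\tau$, or $G=\tau$. The conditional probability is therefore at most $3\tau$. Since $|\nabla V_\sigma-f|^2\le Cd$ everywhere, we obtain $\varepsilon_F^2\le Cd^2\tau$.

The function $G$ is nonnegative on $\mathbb R^d$ and has bounded second partial derivatives. Taylor's formula then gives $(\partial_jG)^2\le CG$. Now $\partial_uG=0$, and $\partial_tG$ vanishes unless $y\notin I_-$. Each remaining partial derivative vanishes unless its coordinate lies outside $I_\pm$. Thus
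$$\varepsilon_S^2=\int\frac{|\nabla G|^2}{G}\,\nu\le C(\alpha+d\tau)\le C\alpha.$$

Each component of $f$ and $b$ depends on at most three coordinates and is $\operatorname{poly}(1/\tau)$-Lipschitz. Lemma 2, applied to lookup tables, replaces them by networks of the stated size with uniform error $\tau$ per component. Both estimates are preserved.

*An accurate potential reveals $\sigma$.* Let $\Xi$ be the tuple of independent variables $u_-\sim\rho_-$ and $u_+,y,\zeta_1,\dots,\zeta_n\sim\rho_+$. For $\xi\in\{\pm1\}^n$, set $z^\xi_i=\zeta_i$ if $\xi_i=1$, and $z^\xi_i=1-\zeta_i$ otherwise. Define
$$\sigma_{H,\Xi}(\xi)=\operatorname{sign}\bigl[H(\tfrac12,u_+,y,z^\xi)-H(\tfrac12,u_-,y,z^\xi)\bigr],$$
with $\operatorname{sign}0=1$. For $H=V_\sigma$, the bracket equals $2\sigma(\xi)$. A wrong sign therefore forces $\Phi=H-V_\sigma$ to differ by at least $2$ between the two points.

Draw $t\sim\rho_{\sigma(\xi)}$, meaning $\rho_+$ or $\rho_-$ according to the sign. Join the two points in the $(t,u)$-plane by
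$$(\tfrac12,u_-)\to(t,u_-)\to(t,u_+)\to(\tfrac12,u_+).$$
We have $G\ge1$ along this path. By Fubini's theorem, for almost every $(y,z^\xi)$ the expected absolute difference of $\Phi$ is at most
$$\iint_{G\ge1}|\nabla\Phi|\bigl(\rho_-(u)+\rho_+(u)+\rho_{\sigma(\xi)}(t)\bigr)\,dt\,du\le\frac4{1-\tau}\,\mathbb E_{\mu_\sigma}\bigl[|\nabla\Phi|\;\big|\;y,z^\xi\bigr].$$

For uniform $\xi$, the density of $(y,z^\xi)$ is at most $\alpha^{-1}(1-\tau)^{-n-1}$ times the $(y,z)$-marginal of $\mu_\sigma$. Markov's inequality and Cauchy–Schwarz yield
$$\mathbb P_{\Xi,\xi}\bigl(\sigma_{H,\Xi}(\xi)\ne\sigma(\xi)\bigr)\le\frac{2\|\nabla\Phi\|_{\mu_\sigma}}{(1-\tau)^{d/2}\sqrt\alpha}\le\frac3{\sqrt\alpha}\|\nabla H-\nabla V_\sigma\|_{\mu_\sigma}.\tag{7}$$

*Proof of item 2.* Choose $\sigma$ uniformly. The $(y,z)$-parts of the samples are independent of $\sigma$. Say that a sample *touches* $\xi$ if $\xi_i=\omega(z_i)$ whenever $z_i\in I_\pm$. Given $(y,z)$, the law of the remaining coordinates and of the labels depends only on the values of $\sigma$ at touched points.

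One sample touches at most $(1+\tau)^n\le2$ points in expectation. With at most $2^{n-2}$ samples, a uniform $\xi$ is untouched with probability at least $1/2$. Conditionally on this event, $\sigma(\xi)$ is a fair sign independent of $(H,\Xi,\xi)$. The left side of (7) therefore has mean at least $1/4$, which proves item 2.

*Proof of item 3.* Goldberg and Jerrum [24] proved that a class with $k$ real parameters, whose membership test uses $\ell$ arithmetic operations and comparisons, has VC dimension $O(k\ell)$.

Fix $\Xi$. For each architecture with $W$ weights, the functions $\sigma_{H,\Xi}$ thus form a class of VC dimension $O(W^2)$. There are $(W+d)^{O(W)}$ architectures, so Sauer's lemma bounds the total number of these functions by $2^{O(dW^2)}$. By Hoeffding's inequality, a uniform $\sigma$ agrees with one of them on at least three quarters of the points with probability at most $2^{O(dW^2)}e^{-2^n/8}$.

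Suppose that $\sigma$ admits a network with error at most $\sqrt\alpha/24$. By (7) and Markov's inequality, such agreement occurs with probability at least $1/2$ over $\Xi$. The fraction of these $\sigma$ is therefore at most $2\cdot2^{O(dW^2)}e^{-2^n/8}$. This is less than one when $W\le c\,2^{d/2}/\sqrt d$. ∎

## 5 Approximation Theorem for Conservative Networks

We now transfer Proposition 4 to the cube. The conversion uses no samples, and one output network satisfies the bound for all admissible pairs $(V,\mu)$ simultaneously.

**Theorem 6 (Conservative approximation).** *There is a randomized algorithm with the following properties. It receives networks $U\colon Q\to\mathbb R$ and $f,b\colon Q\to\mathbb R^d$, and rationals $L\ge1$, $\Lambda>0$, $\eta\in(0,1/12]$ and $\delta\in(0,1)$. It runs in time polynomial in the input length and $L/(\eta\delta)$, and returns a scalar network $H$.*

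*With probability at least $1-\delta$, every $L$-regular pair $(V,\mu)$ with*
$$\bigl\|(|U-V|-\Lambda)_+\bigr\|_\mu\le\Bigl(\frac{\eta\delta}{dL}\Bigr)^{C}\tag{8}$$
*satisfies*

1. $\|\nabla H-\nabla V\|_\mu^2\le(1+24\eta)\,\varepsilon_F^2+4\eta^{-3}\Lambda^2\varepsilon_S^2+\delta$;
2. $\|H-V\|_\mu\le2\Lambda/\eta+\delta$.

Condition (8) holds whenever $|U-V|\le\Lambda$, and it also allows rare larger errors. For example, if $\mu(|U-V|>t\epsilon)\le2e^{-t}$ for all $t\ge0$ and some $\epsilon\le L$, then it holds with $\Lambda=O(\epsilon\log(dL/(\eta\delta)))$. Without an energy head, one can take $U=0$ and any $\Lambda\ge\sup|V|$.

**Proof.** If $\Lambda>L$, replace $(U,\Lambda)$ by $(0,L)$. Clip every output of $U$, $f$ and $b$ to $[-L,L]$. These changes preserve (8) and increase none of the bounds.

Let $h=1/m$ for an integer $m$. We write $O^*(h^k)$ for a quantity bounded by $h^k$ times a fixed polynomial in $dL/\eta$, provided that $1/h$ exceeds another such polynomial. These bounds are uniform over $L$-regular pairs. At the end we choose $m$ polynomial in $dL/(\eta\delta)$, and then choose the exponent in (8) so that its right side is at most $h^2$.

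*Step 1: construction.* Let $\mathcal Z=\{0,\dots,m-1\}^d$, and attach to $z\in\mathcal Z$ the cell $Q_z=h(z+[0,1]^d)$.

The Lipschitz constants of the input networks are at most exponential in their sizes. Random points with polynomially many bits therefore reproduce their cell averages with bias at most $h^2/4$. By Lemma 3, we obtain polynomial-size circuits $\hat U,\hat f,\hat b$ on $\mathcal Z$ whose entries lie in $[-L,L]$ and are within $h^2$ of the cell averages.

For each edge $(z,z')$ of $\mathcal Z$ with $z'=z+e_i$, define
$$a(z,z')=-a(z',z)=h\hat f_i(z),\qquad P(z,z')=\frac{1+h\hat b_i(z)/2}{4d},\qquad P(z',z)=\frac{1-h\hat b_i(z)/2}{4d}.$$
Put the remaining transition probability on the diagonal, and let $a=0$ on all other pairs. This defines a Markov kernel when $hL\le1$.

Let $H_0$ be the saturated work potential of $(P,\hat U,a)$, with $M=\Lambda/\eta$ and $\lambda=h^3$. The variable $A_0$ in (3) is bounded by $L+M$. Truncate $T$ at $\lceil h^{-3}\log(16(L+M)/h^2)\rceil$ and sample each transition with polynomially many bits. This gives a polynomial-size circuit that samples $A_0$ with bias at most $h^2/2$. Lemma 3 yields a circuit $H_1$ with $|H_1-H_0|\le h^2$ on $\mathcal Z$. We allow failure probability $\delta$ in total over the applications of Lemma 3.

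For $\varphi\colon\mathcal Z\to\mathbb R$, let $\mathcal I\varphi(x)=I\varphi((m-1)x)$. The output is $H=\mathcal IH_1$. By Lemma 2, it is a network that can be constructed in polynomial time.

*Step 2: discrete errors.* Fix an admissible pair and set $\pi(z)=\mu(Q_z)$. On an edge $(z,z')$ as above, regularity gives
$$\pi(z')/\pi(z)=1+h\,\partial_i\log\mu(hz)+O^*(h^2).$$
Hence, by (1),
$$\kappa(z,z')=\frac{\pi(z)}{4d}\bigl(1+O^*(h)\bigr),\qquad r(z,z')=\frac h2\bigl(\hat b_i(z)-\partial_i\log\mu(hz)\bigr)+O^*(h^2).$$
For skew-symmetric $u$, introduce the rescaled norm
$$[u]^2=\frac{2d}{h^2}\|u\|_\kappa^2=\bigl(1+O^*(h)\bigr)\sum_{(z,z+e_i)}\pi(z)\frac{u(z,z+e_i)^2}{h^2}.$$

Let $V_0(z)$ be the average of $V$ on $Q_z$, so that $DV_0(z,z+e_i)=h\,\partial_iV(hz)+O^*(h^2)$. On each cell, $\mu$ varies by a factor $1+O^*(h)$, while $\nabla V$ and $\nabla\log\mu$ vary by $O^*(h)$. Jensen's inequality on each cell therefore gives
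$$[a-DV_0]^2\le\varepsilon_F^2+O^*(h),\qquad[r]^2\le\tfrac14\varepsilon_S^2+O^*(h).\tag{9}$$
Here we used that $\varepsilon_F$ and $\varepsilon_S$ are $O^*(1)$ after clipping.

Let $V_1$ be $V_0$ clipped to $[\hat U-\Lambda,\hat U+\Lambda]$. Then $|V_1-V_0|$ is at most $h^2$ plus the cell average of $(|U-V|-\Lambda)_+$. By (8) and Jensen's inequality,
$$\sum_z\pi(z)\bigl(V_1(z)-V_0(z)\bigr)^2=O^*(h^4),\qquad\text{and so}\qquad[DV_1-DV_0]=O^*(h).\tag{10}$$
Likewise, $[DH_1-DH_0]=O^*(h)$.

Apply Proposition 4 to $H_0$ and $V_1$, and multiply by $2d/h^2$. Its last term becomes $16dh\Lambda^2=O^*(h)$. With (9), (10) and the triangle inequality, we obtain
$$[DH_1-DV_0]^2\le(1+24\eta)\varepsilon_F^2+\tfrac72\eta^{-3}\Lambda^2\varepsilon_S^2+O^*(h).\tag{11}$$

*Step 3: return to the cube.* The rescaled Kuhn simplices that contain a given edge $(z,z+e_i)$ have total volume at most $(m-1)^{-d}$. Indeed, on the infinite lattice equality follows from translation invariance, since each simplex has exactly one edge in direction $e_i$. These simplices lie within sup-distance $O(h)$ of $Q_z$, so their $\mu$-mass is at most $(1+O^*(h))\pi(z)$.

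In the same way, the nodal basis function at $z$ has $\mu$-integral at most $(1+O^*(h))\pi(z)$. The basis functions are nonnegative and sum to one. Consequently,
$$\|\nabla\mathcal I\varphi\|_\mu^2\le\bigl(1+O^*(h)\bigr)[D\varphi]^2,\qquad\|\mathcal I\varphi\|_\mu^2\le\bigl(1+O^*(h)\bigr)\sum_z\pi(z)\varphi(z)^2.\tag{12}$$
Regularity also gives $\mathcal IV_0=V+O^*(h)$ and $\nabla\mathcal IV_0=\nabla V+O^*(h)$ almost everywhere.

Apply (12) to $\varphi=H_1-V_0$. Together with (11), it proves item 1 with remainder $O^*(h)$. Together with (10) and $|H_1-V_1|\le M+\Lambda+h^2$, it proves item 2 with remainder $O^*(h)$. Choose $m$ so that both remainders are at most $\delta$. ∎

**Remark 7 (Sharpness).** With $\eta=1/12$, item 1 gives force error $O(\varepsilon_F+\Lambda\varepsilon_S)+\sqrt\delta$. Both terms are needed.

For the first, take uniform $\mu$, zero networks, and $V=\pm V_*$ with $|V_*|\le\Lambda$. Any single $H$ has error at least $\varepsilon_F=\|\nabla V_*\|_\mu$ for one of the two signs.

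For the second, fix $\alpha$ and $\Lambda$, multiply $V_\sigma$ and $f$ in Theorem 5 by $\Lambda$, and take $\tau=\alpha d^{-k}$ for a constant $k\ge3$. The regularity constant and the network sizes are polynomial in $d$, and $\varepsilon_F\le C\Lambda\sqrt\alpha\,d^{1-k/2}$. Nevertheless, conservative models with subexponential data or size have error at least $c\Lambda\sqrt\alpha$, which is $\Omega(\Lambda\varepsilon_S)$. The product term thus remains necessary even if the coefficient of $\varepsilon_F$ may be any fixed polynomial in $d$.

**Corollary 8 (Conservative learning).** *Consider a class of $L$-regular pairs. Suppose that, with probability at least $1-p$, a direct learner returns networks $(U,f)$ satisfying (8) and $\varepsilon_F\le\epsilon_1$, and a learner using unlabeled data returns a network $b$ with $\varepsilon_S\le\epsilon_2$. Then a learner using the same data and polynomial additional time returns a network $H$ such that, with probability at least $1-p-\delta$,*
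$$\|\nabla H-\nabla V\|_\mu^2\le(1+24\eta)\epsilon_1^2+4\eta^{-3}\Lambda^2\epsilon_2^2+\delta.$$

**Proof.** Apply Theorem 6 to the learned networks, with fresh random bits. ∎

**Corollary 9 (Boltzmann data).** *In Theorem 6, suppose that $\mu\propto e^{-\beta V}$ for a known rational $\beta\ge0$. Then no score model is needed, and*
$$\|\nabla H-\nabla V\|_\mu^2\le\bigl(1+24\eta+4\eta^{-3}\beta^2\Lambda^2\bigr)\varepsilon_F^2+\delta.$$

**Proof.** Take $b=-\beta f$, so that $\varepsilon_S=\beta\varepsilon_F$. ∎

The factor is an absolute constant when $\beta\Lambda\le1$ and $\eta=1/12$. For small $\beta\Lambda$, choosing $\eta$ of order $\sqrt{\beta\Lambda}$ makes it $1+O(\sqrt{\beta\Lambda})$.

**Corollary 10 (Port-Hamiltonian drifts).** *Let $B=J-R$ be a known invertible rational matrix, with $J=-J^\top$ and $R\succeq0$. In Theorem 6, suppose that we are given, in place of $f$, a network $F$ with $\|F-B\nabla V\|_\mu\le\epsilon$. Then we obtain a polynomial-size network $H$ with*
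$$\|B\nabla H-B\nabla V\|_\mu^2\le\|B\|^2\Bigl((1+24\eta)\|B^{-1}\|^2\epsilon^2+4\eta^{-3}\Lambda^2\varepsilon_S^2+\delta\Bigr),$$
*and $\nabla H^\top B\nabla H\le0$ wherever $H$ is differentiable. For canonical Hamiltonian dynamics, both operator norms equal one.*

**Proof.** Apply Theorem 6 with $f=B^{-1}F$. Skew symmetry gives $\nabla H^\top B\nabla H=-\nabla H^\top R\nabla H\le0$. ∎

**Remark 11 (Smooth potentials).** Replace every ReLU in $H$ by $v\mapsto k^{-1}\log(1+e^{kv})$. At almost every $x$, each preactivation of the original network is either nonzero or identically zero nearby. Induction over the layers shows that values and gradients converge at such points as $k\to\infty$. They are uniformly bounded on $Q$, so they converge in $L^2(\mu)$. For large $k$, the bounds of Theorem 6 therefore hold for a smooth network of the same architecture, with $2\delta$ in place of $\delta$.

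## 6 Discussion

A direct model can ignore where the data are absent. A conservative model must reconcile its forces around every loop, and may have to place the mismatch in a region without data. The energy error bounds the size of this mismatch, and the score tells the model where it can be placed. Accurate knowledge of either one is enough.

Several limitations remain. The polynomial in Theorem 6 is large, and we make no claim about practical speed or about training by gradient descent. The construction need not preserve locality or Euclidean symmetry. The parameter $\Lambda$ is a total energy error, which may grow with the number of particles, and the regularity assumption excludes singular potentials. Finally, the lower bound is a worst-case statement and does not say that score estimation is necessary for every data distribution.

## 7 Conclusion

Converting a direct model into a conservative network with polynomial resources gives force error of order $\varepsilon_F+\Lambda\varepsilon_S$, and this order is optimal in the worst case. The upper bound follows from a dissipation inequality for a saturated work integral and has constants independent of the dimension. For Boltzmann data with energy error at the thermal scale, conservation costs only a constant factor in accuracy. Away from equilibrium, it can cost exponentially many samples and weights.

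## References

[1] J. Behler and M. Parrinello. Generalized neural-network representation of high-dimensional potential-energy surfaces. *Phys. Rev. Lett.* 98, 2007.

[2] S. Greydanus, M. Dzamba and J. Yosinski. Hamiltonian neural networks. *NeurIPS*, 2019.

[3] A. van der Schaft and D. Jeltsema. Port-Hamiltonian systems theory: An introductory overview. *Found. Trends Syst. Control* 1, 2014.

[4] J. Gasteiger, F. Becker and S. Günnemann. GemNet: Universal directional graph neural networks for molecules. *NeurIPS*, 2021.

[5] F. Bigi, M. Langer and M. Ceriotti. The dark side of the forces: Assessing non-conservative force models for atomistic machine learning. *ICML*, 2025.

[6] X. Fu *et al.* Learning smooth and expressive interatomic potentials for physical property prediction. *ICML*, 2025.

[7] T. Salimans and J. Ho. Should EBMs model the energy or the score? *ICLR Workshop on Energy-Based Models*, 2021.

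[8] C.-H. Chao, W.-F. Sun, B.-W. Cheng and C.-Y. Lee. On investigating the conservative property of score-based generative models. *ICML*, 2023.

[9] J. Thornton, L. Béthune, R. Zhang, A. Bradley, P. Nakkiran and S. Zhai. Composition and control with distilled energy diffusion models and sequential Monte Carlo. *AISTATS*, 2025.

[10] K. Hornik, M. Stinchcombe and H. White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks* 3, 1990.

[11] C. Horvat and J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. *ICLR*, 2024.

[12] B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

[13] S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.

[14] G. Emerson. On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120, 2026.

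[15] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[16] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.

[17] P. Doyle and J. L. Snell. *Random Walks and Electric Networks*. MAA, 1984.

[18] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.* 35, 2007.

[19] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Ration. Mech. Anal.* 45, 1972.

[20] V. Chernozhukov *et al.* Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, 2018.

[21] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[22] J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.

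[23] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

[24] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
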